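# A Tight Last-Iterate Rate for the Convex Combination ADMM in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Zhang and Li proved that their alternating direction method with a convex combination step (IADMM) converges for nuclear norm matrix completion when $1<\psi\le(1+\sqrt5)/2$ and $\beta\tau<\psi$. The general convex rates known for this family of methods concern an averaged iterate or the best iterate. We bound the last iterate. Let $\psi>1$ and $\beta\tau<4\psi/\max\{\psi+1,(\psi-1)^2\}$. For every sampling set, starting point and positive semidefinite proximal term, the KKT residual at iteration $N$ is at most a dimension-free constant times the initial distance to a saddle point, divided by $\sqrt N$. Instances of size $2\times2$ show that this uniform order is exact. Along each fixed run, the residual and the objective error are $o(1/\sqrt N)$. The iteration need not be nonexpansive in any norm, so the proof instead compares it with a geometric average of its own past. The upper bounds extend to two-block convex programs with a saddle point and strongly convex subproblems. For matrix completion, the iterates also converge at an instance-dependent polynomial rate, and linearly under the standard dual certificate conditions.

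**Keywords:** matrix completion, alternating direction method of multipliers, convex combination, last-iterate convergence

## 1. Introduction

Suppose that a matrix $M\in\mathbb R^{m_1\times m_2}$ is observed on an index set $\Omega$, and let $P_\Omega$ set all other entries to zero. The convex completion model of Candès and Recht [5] can be written as

$$\min\ \|X\|_*\quad\text{s.t.}\quad X-W=0,\quad W\in\mathbb U:=\{W:P_\Omega W=P_\Omega M\}.\tag{1}$$

First-order approaches include singular value thresholding [4] and the alternating direction method of multipliers (ADMM) [8]. Yan, Zhang and Li [18] used the convex combination step of Malitsky [16] to obtain IADMM:

$$\begin{cases}
Z_n=\frac{\psi-1}{\psi}X_{n-1}+\frac1\psi Z_{n-1},\\
X_n=D_\tau(Z_n-\tau Y_{n-1}),\\
W_n=\arg\min_{W\in\mathbb U}\{-\langle Y_{n-1},W\rangle+\frac\beta2\|X_n-W\|_F^2+\frac12\|W-W_{n-1}\|_T^2\},\\
Y_n=Y_{n-1}+\beta(X_n-W_n).
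\end{cases}\tag{2}$$

Here $Z_0=X_0$, and $D_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. Their main result [18, Theorem 4.1] is convergence to a saddle point for $1<\psi\le(1+\sqrt5)/2$ and $\beta\tau<\psi$. It gives no rate.

Scheme (2) is an instance of the golden ratio proximal ADMM of Chen, Gu and Yang [10], which extends the golden ratio primal-dual algorithm of Chang and Yang [6]. These papers prove $O(1/N)$ rates for averages of the iterates. For the primal-dual algorithm, the range of $\psi$ was extended to $(1,1+\sqrt3)$ in [7]. The papers [6, 7] also study fixed-point reformulations and a link with the Chambolle–Pock method for least-squares and equality constrained problems. The result closest to ours is due to Soe and Vetrivel [17, Theorem 4.3]: at least one of the first $N$ iterates has KKT residual $O(1/\sqrt N)$. We know of no corresponding bound for the $N$th iterate on general convex problems.

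The last iterate matters in matrix completion because averaging can destroy the low rank produced by $D_\tau$. For the classical ADMM, last-iterate bounds follow from the monotonicity of the residual, which is a consequence of nonexpansiveness [11, 13]. That argument does not apply to (2): for every choice of parameters, there is an instance on which the iteration map is not nonexpansive in any norm (Proposition 5.2).

We show that the residual nevertheless never exceeds a fixed multiple of any earlier value. Under the condition

$$\psi>1,\qquad \beta\tau<\frac{4\psi}{\max\{\psi+1,(\psi-1)^2\}},\tag{3}$$

this gives a uniform $O(1/\sqrt N)$ bound for the last iterate, and $o(1/\sqrt N)$ along each run (Theorem 4.1). The uniform order cannot be improved (Proposition 5.1). Theorem 4.2 adds rates for the iterates themselves.

Theorem 4.1 needs no hypothesis beyond those of [18], and (3) contains their parameter region. It also covers the choice $T=0$, $\beta\tau=\psi=1.618$ used in their experiments.

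## 2. Preliminaries

**Notation.** All spaces are finite-dimensional Euclidean spaces. For matrix variables, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. A linear map $A$ has adjoint $A^*$ and operator norm $\|A\|$. For self-adjoint $T\succeq0$, put $\langle u,v\rangle_T=\langle u,Tv\rangle$ and $\|u\|_T^2=\langle u,u\rangle_T$. For any sequence, $\Delta u_n=u_n-u_{n-1}$.

It costs nothing to treat the more general problem

$$\min\ f(x)+g(w)\quad\text{s.t.}\quad Ax+Bw=c,\tag{4}$$

where $f$ and $g$ are closed, proper and convex.

**Definition 2.1.** A saddle point of (4) is a triple $(x^*,w^*,y^*)$ with

$$-A^*y^*\in\partial f(x^*),\qquad -B^*y^*\in\partial g(w^*),\qquad Ax^*+Bw^*=c.$$

The first lemma compares a sequence with a fixed reference point in part (a), and with a moving one in part (b). Part (a) is a weighted "off-by-one" inequality of the type used in [15]. Part (b) is what leads to the last-iterate bound.

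**Lemma 2.1.** Let $h$ be closed, proper and convex, let $\pi_n\in\partial h(\xi_n)$ for $n\ge j$, and let $N\ge j$.

(a) If $\pi^*\in\partial h(\xi^*)$, $\tilde\xi_n=\xi_n-\xi^*$ and $\tilde\pi_n=\pi_n-\pi^*$, then
$$\sum_{n=j+1}^N\langle3\tilde\pi_n-\tilde\pi_{n-1},\tilde\xi_n\rangle\ge-\langle\tilde\pi_j,\tilde\xi_j\rangle .$$

(b) If $\tilde\xi_j=0$ and $\tilde\xi_n=\frac13\tilde\xi_{n-1}+\Delta\xi_n$ for $n>j$, then
$$\sum_{n=j+1}^N\langle\Delta\pi_n,\tilde\xi_n\rangle\ge0 .$$

*Proof.* The function $\ell_n(\xi)=h(\xi)-h(\xi_n)-\langle\pi_n,\xi-\xi_n\rangle$ is convex and nonnegative, and it vanishes at $\xi_n$. For $\xi\in\operatorname{dom}h$, expansion gives the three-point identity [9]

$$\langle\Delta\pi_n,\xi_n-\xi\rangle=\ell_n(\xi)-\ell_{n-1}(\xi)+\ell_{n-1}(\xi_n)\ge\ell_n(\xi)-\ell_{n-1}(\xi).\tag{5}$$

For (a), take $\xi=\xi^*$, add $2\langle\tilde\pi_n,\tilde\xi_n\rangle\ge0$, and sum. The sum is at least $-\ell_j(\xi^*)\ge-\langle\tilde\pi_j,\tilde\xi_j\rangle$.

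For (b), put $\hat\xi_n=\xi_n-\tilde\xi_n$. Then $\hat\xi_j=\xi_j$ and
$$\hat\xi_n=\tfrac23\xi_{n-1}+\tfrac13\hat\xi_{n-1}\in\operatorname{dom}h .$$
Convexity gives $\ell_{n-1}(\hat\xi_n)\le\frac13\ell_{n-1}(\hat\xi_{n-1})\le\ell_{n-1}(\hat\xi_{n-1})$. By (5) with $\xi=\hat\xi_n$, the sum is at least $\ell_N(\hat\xi_N)-\ell_j(\xi_j)\ge0$. ∎

The next two known results are needed only for Theorem 4.2.

**Lemma 2.2** (Łojasiewicz inequality [3, Corollary 2.6.7]). Let $\delta,\varrho\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $\delta=0$ wherever $\varrho=0$. Then $\delta^k\le c_0\varrho$ for some integer $k\ge1$ and some $c_0>0$.

**Lemma 2.3** ([1]). With $|X|=(X^{\mathrm T}X)^{1/2}$, one has $\big\||X|-|X'|\big\|\le\sqrt2\,\|X-X'\|$.

## 3. Algorithm

Throughout, $T\succeq0$ and $B^*B+T\succ0$, so both subproblems below are strongly convex. Put

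$$b=1/\psi,\qquad a=1-b,\qquad s=\beta\tau\|A\|^2 .$$

**Algorithm 1** ([10, 18]). Choose $\psi>1$, $\tau,\beta>0$ and $x_0,w_0,y_0$. Set $z_0=x_0$, and for $n\ge1$ compute

$$\begin{cases}
z_n=ax_{n-1}+bz_{n-1},\\
x_n=\arg\min_x\{f(x)+\langle y_{n-1},Ax\rangle+\frac1{2\tau}\|x-z_n\|^2\},\\
w_n=\arg\min_w\{g(w)+\langle y_{n-1},Bw\rangle+\frac\beta2\|Ax_n+Bw-c\|^2+\frac12\|w-w_{n-1}\|_T^2\},\\
y_n=y_{n-1}+\beta(Ax_n+Bw_n-c).
\end{cases}$$

Our condition on the parameters is

$$\theta:=\min\Big\{2b-\frac{sa^2}2,\ \ 2(1+b)-\frac{s(1+b)^2}2\Big\}>0.\tag{6}$$

This is (3) with $s$ in place of $\beta\tau$. Note that $\theta<2$.

**Remark 3.1.** Problem (1) and scheme (2) correspond to $f=\|\cdot\|_*$, $g$ the indicator function of $\mathbb U$, $A=I$, $B=-I$ and $c=0$. Every $T\succeq0$ is then allowed. A saddle point exists because the objective is finite and coercive and the constraints are affine. The saddle points are the triples with $X^*=W^*\in\mathbb U$, $-Y^*\in\partial\|X^*\|_*$ and $Y^*=P_\Omega Y^*$.

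**Remark 3.2.** Let $r_n=x_n-z_n$. The optimality conditions of the subproblems are

$$p_n:=-\tau^{-1}r_n-A^*y_{n-1}\in\partial f(x_n),\qquad q_n:=-B^*y_n-T\Delta w_n\in\partial g(w_n).\tag{7}$$

Define the residual $R_n$, and the distance $d_n$ to a given saddle point, by

$$R_n^2=\frac{\|r_n\|^2}\tau+\frac{\|\Delta y_n\|^2}\beta+\|\Delta w_n\|_T^2,\qquad
d_n^2=\frac{\|z_{n+1}-x^*\|^2}\tau+\frac{\|y_n-y^*\|^2}\beta+\|w_n-w^*\|_T^2 .$$

Since $z_1=x_0$, the number $d_0$ is the initial distance. By (7), $R_n$ controls all three KKT conditions:

$$\begin{gathered}
\|Ax_n+Bw_n-c\|\le\frac{R_n}{\sqrt\beta},\qquad
\operatorname{dist}(-A^*y_n,\partial f(x_n))\le\frac{1+\sqrt s}{\sqrt\tau}R_n,\\
\operatorname{dist}(-B^*y_n,\partial g(w_n))\le\|T\|^{1/2}R_n .
\end{gathered}\tag{8}$$

**Remark 3.3.** Replace $(x,z,y)$ by $(x/\sqrt\tau,z/\sqrt\tau,y/\sqrt\beta)$, $(A,B,c)$ by $(\sqrt{\beta\tau}A,\sqrt\beta B,\sqrt\beta c)$, and $f$ by $f(\sqrt\tau\,\cdot)$. This leaves $s$, $R_n$ and $d_n$ unchanged. In Lemmas 4.1–4.3 and in the proof of Theorem 4.1 we may therefore assume

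$$\tau=\beta=1,\qquad\|A\|^2=s.$$

## 4. Convergence analysis

Condition (6) is assumed throughout this section, and $C$ denotes constants that depend only on $\psi$ and $s$. We first prove an algebraic inequality for the linear part of the algorithm. We then apply it once with each part of Lemma 2.1.

Call sequences $\tilde x_n,\tilde z_n$ $(n\ge j)$ and $\tilde w_n,\tilde y_n$ $(n\ge j-1)$ *homogeneous* if

$$\tilde z_{n+1}=a\tilde x_n+b\tilde z_n,\qquad\Delta\tilde y_n=A\tilde x_n+B\tilde w_n\qquad(n\ge j).\tag{9}$$

For such sequences and $n\ge j$, put

$$\tilde r_n=\tilde x_n-\tilde z_n,\qquad\tilde p_n=-\tilde r_n-A^*\tilde y_{n-1},\qquad\tilde q_n=-B^*\tilde y_n-T\Delta\tilde w_n .$$

With $\kappa=\frac12-\frac s4(1-b^2)$, define

$$H_n=\frac{\|\tilde z_{n+1}\|^2}a+\langle\tilde r_n,\tilde x_n\rangle+\kappa\|\tilde r_n\|^2-\frac12\|A\tilde x_n\|^2+\frac12\|\tilde y_n\|^2+\frac12\|\tilde y_n+B\tilde w_n\|^2+\|\tilde w_n\|_T^2 .$$

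**Lemma 4.1.** Homogeneous sequences satisfy, for $n\ge j$,

$$H_n\ge\frac\theta2\big(\|\tilde z_{n+1}\|^2+\|\tilde r_n\|^2\big)+\frac12\|\tilde y_n\|^2+\|\tilde w_n\|_T^2,\tag{10}$$

and, for $n>j$,

$$\Delta H_n+\frac\theta2\big(\|\tilde r_n\|^2+\|\tilde r_{n-1}\|^2\big)\le-\langle3\tilde p_n-\tilde p_{n-1},\tilde x_n\rangle-\langle3\tilde w_n-\tilde w_{n-1},\tilde q_n\rangle.\tag{11}$$

*Proof.* We omit the tildes. From (9),

$$x_n=z_{n+1}+br_n,\qquad\Delta x_{n+1}=r_{n+1}-br_n,\qquad
2\langle r_n,x_n\rangle=\frac{\|z_{n+1}\|^2-\|z_n\|^2}a+(1+b)\|r_n\|^2.\tag{12}$$

Let $\mu=\frac12+b-\frac s4(1+b^2)$. Then $2\mu-|1-sb|=\theta$, so for all $u,v$,

$$\mu\|u\|^2\pm(1-sb)\langle u,v\rangle+\mu\|v\|^2\ge\frac\theta2\big(\|u\|^2+\|v\|^2\big).\tag{13}$$

By (12) and $\|Ax_n\|^2\le s\|x_n\|^2$, the sum of the first four terms of $H_n$ is at least
$$\Big(\frac1a-\frac s2\Big)\|z_{n+1}\|^2+(1-sb)\langle z_{n+1},r_n\rangle+\mu\|r_n\|^2 .$$
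Thus (10) follows from (13) if the number
$$\frac1a-\frac s2-\mu=\frac1a-b-\frac12-\frac{sa(1+b)}4$$
is nonnegative. For $b\ge\frac13$, the bound $s(1+b)<4$ shows that it exceeds $\frac1a-\frac32\ge0$. For $b<\frac13$, the bound $sa^2<4b$ shows that it exceeds $\frac{1-3b}{2a}>0$.

The right side of (11) is the sum of the left sides of the following three identities:

$$\langle3r_n-r_{n-1},x_n\rangle=\Delta\Big[\frac{\|z_{n+1}\|^2}a+\langle r_n,x_n\rangle\Big]+(1+b)\|r_n\|^2-\langle r_n,r_{n-1}\rangle+b\|r_{n-1}\|^2,$$

$$\begin{aligned}
&\langle3y_{n-1}-y_{n-2},Ax_n\rangle+\langle y_n,3Bw_n-Bw_{n-1}\rangle\\
&\qquad=\tfrac12\Delta\big[\|y_n\|^2+\|y_n+Bw_n\|^2-\|Ax_n\|^2\big]+\tfrac12\|B\Delta w_n\|^2-\tfrac12\|A\Delta x_n\|^2,
\end{aligned}$$

$$\langle\Delta w_n,3w_n-w_{n-1}\rangle_T=\Delta\big[\|w_n\|_T^2\big]+2\|\Delta w_n\|_T^2 .$$

The first follows from (12), and the third is immediate. For the second, eliminate $y_n$ and $y_{n-2}$ by (9). Both sides then become
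$$\langle y_{n-1},2Ax_n+3Bw_n-Bw_{n-1}\rangle+\langle Ax_n,Ax_{n-1}+3Bw_n\rangle+\langle Bw_n,3Bw_n-Bw_{n-1}\rangle .$$

Hence the right side of (11), minus $\Delta H_n$, is at least
$$(1+b-\kappa)\|r_n\|^2-\langle r_n,r_{n-1}\rangle+(b+\kappa)\|r_{n-1}\|^2-\frac s2\|r_n-br_{n-1}\|^2 .$$
This equals $\mu\|r_n\|^2-(1-sb)\langle r_n,r_{n-1}\rangle+\mu\|r_{n-1}\|^2$, and (13) gives (11). ∎

The fixed reference point gives summability of the squared residuals.

**Lemma 4.2.** For every saddle point and every $j\ge0$,

$$\sup_{n\ge j}d_n^2+\sum_{n>j}R_n^2\le Cd_j^2.\tag{14}$$

*Proof.* Restarting Algorithm 1 from $(z_{j+1},w_j,y_j)$ reproduces the later iterates, so we may take $j=0$. Subtract $(x^*,x^*,w^*,y^*)$ from $(x_n,z_n,w_n,y_n)$. The differences are homogeneous from index $1$, with
$$\tilde r_n=r_n,\qquad\tilde p_n=p_n+A^*y^*,\qquad\tilde q_n=q_n+B^*y^*.$$
Monotonicity of subdifferentials gives $\langle\tilde p_n,\tilde x_n\rangle\ge0$ and $\langle\tilde q_n,\tilde w_n\rangle\ge0$.

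Sum (11). Apply Lemma 2.1(a) to $p_n\in\partial f(x_n)$ and to $w_n\in\partial g^*(q_n)$, where $g^*$ is the conjugate of $g$. We obtain

$$H_N+\frac\theta2\sum_{n=2}^N\big(\|r_n\|^2+\|r_{n-1}\|^2\big)\le H_1+\langle\tilde p_1,\tilde x_1\rangle+\langle\tilde q_1,\tilde w_1\rangle.\tag{15}$$

The definitions of $\tilde p_1$ and $\tilde q_1$, together with Young's inequality, give
$$\|\tilde x_1\|^2+2\langle\tilde p_1,\tilde x_1\rangle\le\|\tilde z_1-A^*\tilde y_0\|^2,$$
$$\|B\tilde w_1\|^2+\|\tilde w_1\|_T^2+2\langle\tilde q_1,\tilde w_1\rangle\le\|\tilde y_0+A\tilde x_1\|^2+\|\tilde w_0\|_T^2 .$$
So the right side of (15) is at most $Cd_0^2$. By (10), both $\sup_nd_n^2$ and $\sum_n\|r_n\|^2$ are at most $Cd_0^2$.

For the other terms of $R_n$ we use the same combination of subgradient inequalities as [18, Lemma 4.1]. The function $\tilde f=f+\langle A^*y^*,\cdot\rangle$ is minimized at $x^*$, and $\tilde p_n\in\partial\tilde f(x_n)$. Therefore
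$$\langle\tilde p_n,x_n-x_{n+1}\rangle+\langle\tilde p_{n+1},\tilde x_{n+1}\rangle+\langle\tilde q_n,\tilde w_n\rangle\ge\tilde f(x_n)-\tilde f(x^*)\ge0 .$$
Substituting the definitions and $B\tilde w_n=\Delta y_n-A\tilde x_n$, we get
$$\langle r_{n+1},\tilde x_{n+1}\rangle+\langle\tilde y_n,\Delta y_n\rangle+\langle\tilde w_n,\Delta w_n\rangle_T\le\langle r_n-A^*\Delta y_n,\Delta x_{n+1}\rangle .$$
Put $E_n=\|\tilde z_{n+2}\|^2/a+\|\tilde y_n\|^2+\|\tilde w_n\|_T^2$. Doubling the last inequality and using (12) and Young's inequality gives, for $n\ge1$,
$$\Delta E_n+\tfrac12\|\Delta y_n\|^2+\|\Delta w_n\|_T^2\le C\big(\|r_n\|^2+\|r_{n+1}\|^2\big).$$
Since $E_0\le Cd_0^2$, summation proves (14). ∎

The moving reference point shows that the residual is nonincreasing up to a constant factor. This step does not require a saddle point.

**Lemma 4.3.** For all $N\ge j\ge1$,

$$R_N\le\frac{30}{a\theta}\,R_j.\tag{16}$$

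*Proof.* We may assume $N>j$.

*Step 1: homogeneous sequences built from the increments.* Let $\tilde w_j$ minimize
$$w\mapsto\|Bw-3\Delta y_j\|^2+\|2w-3\Delta w_j\|_T^2 ,$$
and set $\tilde y_j=\frac12(3\Delta y_j-B\tilde w_j)$ and $\tilde x_j=\tilde z_j=0$. Define

$$\tilde x_n=\tfrac13\tilde x_{n-1}+\Delta x_n\quad(n>j),\qquad\tilde z_{n+1}=a\tilde x_n+b\tilde z_n\quad(n\ge j),$$

$$\tilde w_n=\tfrac13\tilde w_{n-1}+\Delta w_n,\qquad\tilde y_n=\tfrac13\tilde y_{n-1}+\Delta y_n\quad(n\ge j).\tag{17}$$

For $n=j$, (17) defines $\tilde w_{j-1}$ and $\tilde y_{j-1}$. It gives
$$\Delta\tilde y_j=3\Delta y_j-2\tilde y_j=A\tilde x_j+B\tilde w_j,\qquad\Delta\tilde w_j=3\Delta w_j-2\tilde w_j .$$
For $n>j$, the multiplier update yields $\Delta\tilde y_n=\frac13\Delta\tilde y_{n-1}+A\Delta x_n+B\Delta w_n$. So (9) holds by induction.

The normal equation for $\tilde w_j$ says that
$$2\tilde q_j=B^*(B\tilde w_j-3\Delta y_j)+2T(2\tilde w_j-3\Delta w_j)=0 .$$
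By (7) and (17), we also have $\tilde q_n=\frac13\tilde q_{n-1}+\Delta q_n$ for $n>j$.

For $n>j$, put $\chi_n=\Delta z_n-\tilde z_n+\frac13\tilde z_{n-1}$. Then $\chi_{j+1}=ar_j$ and $\chi_{n+1}=b\chi_n$. Consequently,

$$\chi_n=ab^{\,n-j-1}r_j,\qquad3\tilde p_n-\tilde p_{n-1}=3\Delta p_n-3\chi_n.\tag{18}$$

*Step 2: a bound on the energy.* By (17) and (18), the right side of (11) is
$$-3\langle\Delta p_n,\tilde x_n\rangle-3\langle\Delta w_n,\tilde q_n\rangle+3\langle\chi_n,\tilde x_n\rangle .$$
Since $\tilde x_j=0$ and $\tilde q_j=0$, Lemma 2.1(b) applies to both $f$ and $g^*$. The partial sums of the first two terms are therefore nonpositive.

Let $\bar H=\max_{j\le n\le N}H_n$. We have $\sum_{n>j}\|\chi_n\|=\|r_j\|$. Also $\|\tilde x_n\|^2\le4H_n/\theta$, by (10) and (12). Summing (11) gives

$$\bar H\le H_j+6\|r_j\|\sqrt{\bar H/\theta}\le H_j+\frac{18}\theta\|r_j\|^2+\frac12\bar H .$$

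The pair $(B\tilde w_j,2T^{1/2}\tilde w_j)$ is an orthogonal projection of $3(\Delta y_j,T^{1/2}\Delta w_j)$. With the parallelogram law, this gives
$$H_j=\tfrac14\big(9\|\Delta y_j\|^2+\|B\tilde w_j\|^2+\|2\tilde w_j\|_T^2\big)\le\tfrac92\big(\|\Delta y_j\|^2+\|\Delta w_j\|_T^2\big).$$
As $\theta<2$, we conclude that $\bar H\le36R_j^2/\theta$.

*Step 3: return to the residual.* By (17), and by (10) at the indices $N$ and $N-1$,
$$\big(\|\Delta y_N\|^2+\|\Delta w_N\|_T^2\big)^{1/2}\le\tfrac43\sqrt{2\bar H}.$$
In the same way, $ar_N=\Delta z_{N+1}=\tilde z_{N+1}-\frac13\tilde z_N+\chi_{N+1}$ gives
$$\|r_N\|\le\frac4{3a}\sqrt{2\bar H/\theta}+\|r_j\| .$$
Adding these bounds and using $a<1$ and $\theta<2$, we obtain
$$R_N\le\Big(\frac{8\sqrt2}{\sqrt\theta}+\frac{8\sqrt2}{a\theta}+1\Big)R_j\le\frac{16+8\sqrt2+2}{a\theta}R_j\le\frac{30}{a\theta}R_j.\qquad∎$$

We can now prove the main result.

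**Theorem 4.1.** Suppose that (4) has a saddle point $(x^*,w^*,y^*)$, that $T\succeq0$ and $B^*B+T\succ0$, and that (6) holds. From every starting point, the sequence $(x_n,w_n,y_n)$ of Algorithm 1 converges to a saddle point. Moreover,

$$R_N\le\frac{Cd_0}{\sqrt N}\quad\text{for all }N\ge1,\qquad R_N=o\big(1/\sqrt N\big),\tag{19}$$

and

$$|f(x_N)+g(w_N)-f(x^*)-g(w^*)|\le C\Big(d_0+\frac{\|y^*\|}{\sqrt\beta}\Big)R_N,\tag{20}$$

where $C$ depends only on $\psi$ and $s$. In particular, these conclusions hold for IADMM (2) under (3), for all $M$, $\Omega$ and $T\succeq0$.

*Proof.* For $0\le j<N$, Lemma 4.3 gives

$$(N-j)R_N^2\le\Big(\frac{30}{a\theta}\Big)^2\sum_{n=j+1}^NR_n^2.\tag{21}$$

By Lemma 4.2, the choice $j=0$ gives the first part of (19). The choice $j=\lfloor N/2\rfloor$ gives the second, as in the summable sequence argument of [11].

Lemma 4.2 also shows that $x_n$, $y_n$, $Bw_n$ and $T^{1/2}w_n$ are bounded. Hence $w_n$ is bounded. By (8) and the closedness of subdifferential graphs, every cluster point is a saddle point. Define $d_n$ with respect to one cluster point. Then $d_n\to0$ along a subsequence, and hence along the whole sequence by (14). Since $R_n\to0$, the sequences $x_n$, $y_n$, $Bw_n$ and $T^{1/2}w_n$ converge. So $w_n$ converges as well.

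Finally, return to the given saddle point. Definition 2.1 and (7) give
$$\begin{aligned}
-\langle y^*,\Delta y_N\rangle&\le f(x_N)+g(w_N)-f(x^*)-g(w^*)\\
&\le\langle A^*\Delta y_N-r_N,x_N-x^*\rangle-\langle y_N,\Delta y_N\rangle-\langle\Delta w_N,w_N-w^*\rangle_T .
\end{aligned}$$
The Cauchy–Schwarz inequality and (14) prove (20). ∎

For matrix completion, (14) and (21) also give rates for the iterates. The passage from an error bound to a rate is standard; see [2] for the Łojasiewicz argument and [12, 14] for linear convergence of other splitting methods.

Let $M=U\Sigma V^{\mathrm T}$ be a compact singular value decomposition. Let $\mathcal P$ be the orthogonal projection onto $\mathcal T=\{UE^{\mathrm T}+FV^{\mathrm T}\}$, where $E$ and $F$ are arbitrary, and put $\mathcal P^\perp=I-\mathcal P$.

**Theorem 4.2.** Run IADMM (2) under (3), with any $T\succeq0$ and any starting point, and let $(X^\infty,W^\infty,Y^\infty)$ be its limit.

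(a) There is $\gamma>0$, depending on the instance and the run, such that
$$\|(X_N,W_N,Y_N)-(X^\infty,W^\infty,Y^\infty)\|=O(N^{-\gamma}),\qquad R_N=O(N^{-1/2-\gamma}).$$

(b) Suppose that $P_\Omega$ is injective on $\mathcal T$, and that some $\bar G=P_\Omega\bar G$ satisfies $\mathcal P\bar G=UV^{\mathrm T}$ and $\|\mathcal P^\perp\bar G\|_2<1$. Then $X^\infty=M$, and both quantities in (a) are $O(\rho^N)$ for some $\rho\in(0,1)$ that depends on the instance and the run.

The hypotheses in (b) are the exact recovery conditions of [5, Lemma 3.1]. They do not require the limit $Y^\infty$ to be strictly complementary.

*Proof.* For a starting point $u$, let $\varrho(u)$ be the value of $R_1$, and let $\delta(u)$ be the infimum of $d_0$ over all saddle points. Both functions are continuous. Both are semialgebraic because the nuclear norm is semialgebraic. If $\varrho(u)=0$, then the first iterate is a saddle point by (8), and $d_0=0$ for this saddle point.

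Put $\delta_n=\delta(Z_{n+1},W_n,Y_n)$ and $t_n=\sum_{i>n}R_i^2$. Lemma 4.2 gives $t_n\le C\delta_n^2$. It also shows that the limit lies within $Cd_n$ of every saddle point, in the seminorm defining $d_n$. By the triangle inequality, $(Z_{n+1},Y_n)$ is within $O(\delta_n)$ of its limit. Both $X_n$ and $W_n$ are within $O(R_n)$ of $Z_{n+1}$. It therefore suffices to bound $\delta_n$ and $R_n$.

(a) Apply Lemma 2.2 on a ball containing the trajectory. This gives $\delta_n^k\le c_0R_{n+1}$, and we may take $k\ge2$. Thus
$$t_n-t_{n+1}=R_{n+1}^2\ge c_1t_n^k$$
for some $c_1>0$. As long as $t_{n+1}>0$, convexity yields $t_{n+1}^{1-k}-t_n^{1-k}\ge(k-1)c_1$. Hence $t_n=O(n^{-2\gamma})$ with $\gamma=1/(2k-2)$. Now (21) with $j=\lfloor N/2\rfloor$ gives $R_N=O(N^{-1/2-\gamma})$. Since $\frac12+\gamma=k\gamma$, we obtain $\delta_N=O(N^{-\gamma})$.

(b) We show that $X_n-M=O(R_n)$ and $\delta_{n-1}=O(R_n)$. The second estimate gives $t_n-t_{n+1}\ge c_1t_n$, so that $t_n$, $R_n$ and $\delta_n$ decay geometrically.

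Let $G=p_n\in\partial\|X_n\|_*$. By (7),
$$G=-Y_{n-1}+O(R_n),\qquad G-P_\Omega G=O(R_n),\qquad P_\Omega(X_n-M)=O(R_n).$$
The trajectory is bounded, so $\langle G-\bar G,X_n-M\rangle=O(R_n)$. Recall that
$$\partial\|M\|_*=\{S:\mathcal PS=UV^{\mathrm T},\ \|\mathcal P^\perp S\|_2\le1\}.$$
It follows that
$$\langle G,X_n-M\rangle\ge\|X_n\|_*-\|M\|_*\ge\langle UV^{\mathrm T},X_n-M\rangle+\|\mathcal P^\perp X_n\|_* .$$
Therefore $(1-\|\mathcal P^\perp\bar G\|_2)\|\mathcal P^\perp X_n\|_*=O(R_n)$. Injectivity on $\mathcal T$ now gives $X_n-M=O(R_n)$.

Since $G^{\mathrm T}X_n=|X_n|$ and $GX_n^{\mathrm T}=|X_n^{\mathrm T}|$, Lemma 2.3 yields $G^{\mathrm T}U=V+O(R_n)$ and $GV=U+O(R_n)$. Thus $\mathcal PG=UV^{\mathrm T}+O(R_n)$.

The map $\mathcal PP_\Omega$ is onto $\mathcal T$, by injectivity of its adjoint on $\mathcal T$. So there is $G'=P_\Omega G'$ with $G'-G=O(R_n)$ and $\mathcal PG'=UV^{\mathrm T}$. As $\|G\|_2\le1$, we have $\|\mathcal P^\perp G'\|_2\le1+O(R_n)$. Some convex combination $G''$ of $G'$ and $\bar G$, with weight $O(R_n)$ on $\bar G$, therefore lies in $\partial\|M\|_*$. Then $(M,M,-G'')$ is a saddle point for which $d_{n-1}=O(R_n)$. ∎

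## 5. Worst-case examples

The uniform order in (19) is attained by the constraint violation alone, with a single missing entry. The instance depends on $N$, as it must in view of the little-$o$ statement.

**Proposition 5.1.** Let $T=0$, and let $\psi,\beta,\tau$ satisfy (3). For every $N\ge1$ there are a $2\times2$ instance of (1), a saddle point and a starting point with $d_0>0$ such that

$$R_N\ge\sqrt\beta\,\|P_\Omega(X_N-M)\|\ge\frac{a\sqrt{\beta\tau}}{10}\cdot\frac{d_0}{\sqrt N}.$$

*Proof.* We embed a slow rotation in the completion problem; rotations are used similarly in [11]. Here $s=\beta\tau<4$. Let $e_1,e_2$ be the standard basis, and put
$$\varepsilon=\sqrt{a/(8N)},\qquad v=(\varepsilon,\sqrt{1-\varepsilon^2})^{\mathrm T},\qquad M=\sigma e_1v^{\mathrm T},\quad\sigma>0 .$$
Let $\Omega$ contain every index except $(2,2)$. With $Y^*=-e_1v^{\mathrm T}$, the triple $(M,M,Y^*)$ is a saddle point. Since $T=0$, we have $Y_n=P_\Omega(Y_{n-1}+\beta(X_n-M))$.

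For small $\xi\in\mathbb R^2$, the matrix $S=(\sigma+\tau)e_1v^{\mathrm T}+e_2\xi^{\mathrm T}$ satisfies $S^{\mathrm T}S=(\sigma+\tau)^2vv^{\mathrm T}+\xi\xi^{\mathrm T}$. Hence
$$D_\tau(S)=M+\frac\sigma{\sigma+\tau}\langle\xi,v\rangle e_2v^{\mathrm T}+O(\|\xi\|^2).$$

For scalars $z_1,y_0$ and small $t>0$, start from
$$X_0=M+tz_1e_2v^{\mathrm T},\qquad W_0=M,\qquad Y_0=Y^*+ty_0e_2e_1^{\mathrm T}.$$
The map $D_\tau$ is Lipschitz. By induction, for $n\le N$ and up to errors $O(t^2)$,
$$X_n=M+tx_ne_2v^{\mathrm T},\qquad Z_n=M+tz_ne_2v^{\mathrm T},\qquad Y_n=Y^*+ty_ne_2e_1^{\mathrm T},$$
where the scalars obey
$$x_n=\frac\sigma{\sigma+\tau}(z_n-\tau\varepsilon y_{n-1}),\qquad y_n=y_{n-1}+\beta\varepsilon x_n,\qquad z_{n+1}=ax_n+bz_n .$$

In the limit $\sigma\to\infty$, the vector $u_n=(z_{n+1}/\sqrt{a\tau},\,y_n/\sqrt\beta)^{\mathrm T}$ satisfies
$$u_n=Qu_{n-1},\qquad Q=\begin{pmatrix}1&-\eta\\ \eta&1-\eta^2/a\end{pmatrix},\qquad\eta=a\sqrt{\frac s{8N}} .$$
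The smallest singular value of $Q$ is at least $1-\eta^2/a\ge1-\frac1{2N}$. The matrix $Q-I$ has determinant $\eta^2$ and spectral norm at most $\eta(1+\eta/a)$. Its smallest singular value is therefore at least $\eta/(1+2^{-1/2})$.

Choose a unit vector $u_0$ such that $\Delta u_N=Q^{N-1}(Q-I)u_0$ has first coordinate zero. Then
$$\frac{|\Delta y_N|}{\sqrt\beta}\ge\frac\eta{2+\sqrt2}>\frac{a\sqrt s}{10\sqrt N}.$$
This strict inequality persists for large finite $\sigma$. Fix such a $\sigma$, and then take $t$ small. Since $0<d_0\le t$ and $\Delta Y_N=\beta P_\Omega(X_N-M)$, the claim follows. ∎

The second example explains why Lemma 4.3 cannot be obtained from nonexpansiveness.

**Proposition 5.2.** Let $\psi>1$ and $\beta,\tau>0$, and let $M$ be a fully observed $1\times2$ matrix. Then the map $(Z_n,Y_{n-1})\mapsto(Z_{n+1},Y_n)$ defined by (2) is not nonexpansive in any norm.

*Proof.* Identify $\mathbb R^{1\times2}$ with $\mathbb C$, so that $D_\tau(\xi)=(1-\tau/|\xi|)_+\xi$. For $|\xi|=1$, the derivative of $D_\tau$ at $t\xi$ tends to the orthogonal projection onto $\mathbb R\xi$ as $t\downarrow\tau$.

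Suppose that the map is nonexpansive in some norm. Then so are all limits of its derivatives. Consequently, every solution of
$$x_n=\Pi_n(z_n-\tau y_{n-1}),\qquad z_{n+1}=ax_n+bz_n,\qquad y_n=y_{n-1}+\beta x_n$$
is bounded, for any orthogonal projections $\Pi_n$ onto lines through the origin.

As the real number $\omega$ tends to infinity, the equation
$$(\lambda-1)^2+s(\lambda-b)+i\omega(\lambda-1)(\lambda-b)=0$$
has a root $\lambda\ne1$ that tends to $1$. For this root,
$$s\operatorname{Re}\frac1{\lambda-1}=-\operatorname{Re}\frac{\lambda-1}{\lambda-b}\to0 .$$
On the closed unit disc with $1$ removed, $\operatorname{Re}\frac1{\lambda-1}\le-\frac12$. So $|\lambda|>1$ for large $\omega$.

Take $x_n=\lambda^n$, $z_n=ax_n/(\lambda-b)$ and $y_{n-1}=\beta x_n/(\lambda-1)$. Then $z_n-\tau y_{n-1}=(1+i\omega)x_n$, whose projection onto $\mathbb Rx_n$ is $x_n$. This is an unbounded solution, a contradiction. ∎

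**Remark 5.1.** For $\psi\le3$, the bound in (3) equals $4/(1+b)$, and it cannot be raised. If $s>4/(1+b)$, the observed $1\times1$ matrix $M=0$ admits the two-cycle
$$X_n=\frac{(-1)^n\tau}{s/2-2/(1+b)},\qquad Z_n=-\frac a{1+b}X_n,\qquad Y_{n-1}=-\frac\beta2X_n\qquad(n\ge1),$$
obtained by starting from $X_0=Z_1$.

## 6. Conclusion

Under condition (3), the residual at the last iterate of IADMM has worst-case order exactly $1/\sqrt N$ relative to the initial distance, and it is $o(1/\sqrt N)$ on each run. This strengthens the convergence theorem of [18] without additional hypotheses. For the golden ratio proximal ADMM with constant steps, it replaces the best-iterate guarantee by a bound on every iterate.

We do not claim that (3) is the largest possible region for $\psi>3$. It also remains open how small the exponent $\gamma$ in Theorem 4.2 can be for matrices of a given size.

## References

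[1] Araki H, Yamagami S, An inequality for Hilbert–Schmidt norm, *Communications in Mathematical Physics*, **81**, 1981, 89-96.

[2] Attouch H, Bolte J, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Mathematical Programming*, **116**, 2009, 5-16.

[3] Bochnak J, Coste M, Roy M F, *Real Algebraic Geometry*, Springer, 1998.

[4] Cai J F, Candès E J, Shen Z, A singular value thresholding algorithm for matrix completion, *SIAM Journal on Optimization*, **20**, 2010, 1956-1982.

[5] Candès E J, Recht B, Exact matrix completion via convex optimization, *Foundations of Computational Mathematics*, **9**, 2009, 717-772.

[6] Chang X, Yang J, A golden ratio primal-dual algorithm for structured convex optimization, *Journal of Scientific Computing*, **87**, 2021.

[7] Chang X, Yang J, GRPDA revisited: relaxed condition and connection to Chambolle-Pock's primal-dual algorithm, *Journal of Scientific Computing*, **93**, 2022.

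[8] Chen C, He B, Yuan X, Matrix completion via an alternating direction method, *IMA Journal of Numerical Analysis*, **32**, 2012, 227-245.

[9] Chen G, Teboulle M, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization*, **3**, 1993, 538-543.

[10] Chen H, Gu G, Yang J, A golden ratio proximal alternating direction method of multipliers for separable convex optimization, *Journal of Global Optimization*, **87**, 2023, 581-602.

[11] Davis D, Yin W, Convergence rate analysis of several splitting schemes, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016, 115-163.

[12] Han D, Sun D, Zhang L, Linear rate convergence of the alternating direction method of multipliers for convex composite programming, *Mathematics of Operations Research*, **43**, 2018, 622-637.

[13] He B, Yuan X, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numerische Mathematik*, **130**, 2015, 567-577.

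[14] Jiang X, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, *arXiv:2607.08035*, 2026.

[15] Lessard L, Recht B, Packard A, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization*, **26**, 2016, 57-95.

[16] Malitsky Y, Golden ratio algorithms for variational inequalities, *Mathematical Programming*, **184**, 2020, 383-410.

[17] Soe S, Vetrivel V, The golden ratio proximal ADMM with norm independent step-sizes for separable convex optimization, *arXiv:2510.05779*, 2025.

[18] Yan X, Zhang N, Li H, An improved alternating direction method of multipliers for matrix completion, *Foundations of Computing and Decision Sciences*, **49**, 1, 2024, DOI 10.2478/fcds-2024-0004.
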